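# Polynomial-Size Scenario Trees for Approximating Multi-Stage Optimization over Euclidean Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

We study multi-stage distributionally robust optimization over a Euclidean Wasserstein ball of radius $\theta$ around $S$ sample paths in $\mathbb R^n$, with no Markov or independence assumption. For any number of stages, we construct a cost-independent scenario tree with at most $n^2S^{\mathrm{poly}(1/\varepsilon)}$ leaves. Suppose that the support is a box, the feasible set is deterministic, compact and convex, and the cost is convex in the decisions, lies in $[0,B]$ at the samples and is $L$-Lipschitz in the path. For each finite Wasserstein type $p$, one convex program on this tree yields a policy within $2L\theta+O(p\varepsilon B)$ of the best non-anticipative policy. For type 2, unrestricted support and costs that are affine in each observation, with coefficients affine in earlier decisions, the error can be made any fixed fraction of $B+L\theta$. Under standard complexity assumptions, an algorithm for the optimal value can in general avoid neither an error of order $L\theta$ nor an exponent polynomial in $1/\varepsilon$. The construction also shows that $K$-means clustering of a bounded process can be made non-anticipative, at $1+\varepsilon$ times the distortion and with entropy $O(\varepsilon^{-4}\ln K)$, whatever the horizon and dimension.

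*Key words*: distributionally robust optimization, multi-stage optimization, scenario trees, event-wise adaptation, $K$-means clustering.

---

## 1. Introduction

Data for a dynamic decision problem usually come as a collection of sample paths. Optimizing against their empirical distribution fails in a way that has no static counterpart: the first observation typically identifies the path, so the model lets the decision maker foresee the future. There are two standard remedies. Stochastic optimization bundles the paths into a scenario tree (Heitsch and Römisch 2009, Backhoff et al. 2022). Distributionally robust optimization hedges against a Wasserstein ball around the data (Mohajerin Esfahani and Kuhn 2018, Bertsimas et al. 2023b). The second remedy protects a policy against every nearby process, but it leaves an optimization problem over all non-anticipative functions of the history.

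Chen et al. (2020) bring scenario trees and ambiguity sets into one framework, *robust stochastic optimization* (RSO). They represent the Wasserstein ball through a random scenario that indexes the samples, and they obtain good two-stage approximations by letting the recourse adapt to this index. They point to multi-stage problems as a prospective use. There, however, the index cannot be observed, and adapting to it reveals the future again. In a separate example they build observable events by two layers of $K$-means clustering. Continued over $T$ stages, this produces $K^T$ scenarios.

These two constructions raise a question about the reach of the framework. Can an RSO model of polynomial size compete with *all* non-anticipative policies of a multi-stage Wasserstein problem?

In this paper we show that it can, up to an additive error, for the Euclidean norm, box supports, deterministic convex constraints and convex costs that lie in $[0,B]$ at the samples and are $L$-Lipschitz in the path. For every finite type $p$, a model with $n^2S^{\mathrm{poly}(1/\varepsilon)}$ scenarios produces a policy with optimality gap at most $2L\theta+O(p\varepsilon B)$ (Theorem 4). Neither the horizon nor the dimension enters the exponent. For type $\infty$, the comparison is with a radius larger by the factor $1+2\varepsilon$. For a class of type-2 problems with affine uncertainty and unrestricted support, the term $L\theta$ can be scaled down arbitrarily (Theorem 5). In general, both that term and a polynomial dependence of the exponent on $1/\varepsilon$ are needed to approximate the optimal value, under standard complexity assumptions (Theorem 6).

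The main step is geometric. We follow an arbitrary path online, asking randomly timed yes-or-no questions about its current coordinate. In mean square, the path that we output is almost as close to every sample as the input is. Near the samples, the answers over the *entire* horizon carry only $O(\ln S)$ bits at fixed accuracy (Theorem 1). The same procedure gives a non-anticipative form of $K$-means clustering (Theorem 2).

To our knowledge, no guarantee of this kind was available for an unbounded number of stages. Bertsimas et al. (2023a,b) prove asymptotic optimality of multi-stage type-$\infty$ models and solve them approximately with restricted decision rules. Sturt (2023) treats a type-$\infty$ model of Markovian stopping rules, proves it NP-hard with three periods, and gives exact methods and heuristics. Zhang and Sun (2022) and Gao et al. (2024) obtain dynamic programs for stagewise and nested-distance ambiguity sets. Hanasusanto and Kuhn (2018) treat two stages.

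Trees that approximate a process in nested distance must reproduce its conditional laws. Their size is typically a product of branching numbers (Pflug and Pichler 2026), and their error can decay strictly more slowly than that of ordinary quantization (He and Yuan 2026). We need less, namely a non-anticipative map into the tree. Such maps are the causal source codes of Neuhoff and Gilbert (1982). The distribution-free comparison with block codes by Cont and Heidari (2026), for the maximum norm, loses a constant number of bits per coordinate, which here would be a factor $2^{O(n)}$ in tree size. Linder and Lugosi (2001) and Weissman and Merhav (2002) use randomized exponential weights in sequential coding, at a fixed rate per coordinate. Our procedure borrows exponential weights (Littlestone and Warmuth 1994) and importance-weighted random queries (Cesa-Bianchi et al. 2005). The bound was suggested by the identity of Duncan (1970) between mutual information and causal filtering error. The new ingredient is a query rate under which the total length of the answers does not grow with $n$.

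**Notations.** We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. Tildes mark random variables, and $C$ denotes absolute constants. A box is a product of closed intervals, possibly unbounded. All maps are Borel. The cost of our constructions is counted in operations on real numbers, including $\exp$, $\ln$ and uniform random draws.

## 2. Framework for Multi-Stage Wasserstein Problems

A path $u$ lies in a box $\mathcal U\subseteq\mathbb R^n$. Its coordinates $u_1,\dots,u_n$ are revealed in consecutive blocks $u_{(1)},\dots,u_{(T)}$. The decisions $x=(x_0,\dots,x_T)$ must lie in a set $\mathcal X$, which may couple all stages. A *policy* is a map $\pi:\mathcal U\to\mathcal X$ whose component $\pi_t$ depends only on $u_{(1)},\dots,u_{(t)}$. A map $\Phi$ between paths is *non-anticipative* if each $\Phi_i(u)$ depends only on $u_1,\dots,u_i$.

Let $\hat u^1,\dots,\hat u^S\in\mathcal U$ be the samples, with $S\ge2$, and let $p\in[1,\infty]$. The ambiguity set $\mathcal F(\theta)$ consists of the distributions of $(\tilde u,\tilde s)$ on $\mathcal U\times[S]$ under which $\tilde s$ is uniform and $\|\tilde u-\hat u^{\tilde s}\|$ has $L^p$-norm at most $\theta$. Its $\tilde u$-marginals form the type-$p$ Wasserstein ball around the empirical distribution (Chen et al. 2020, Theorem 2 and Appendix C). We consider

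$$
V(\theta)=\inf_\pi J_\theta(\pi),\qquad J_\theta(\pi)=\sup_{\mathbb P\in\mathcal F(\theta)}\mathbb E_{\mathbb P}\big[f(\pi(\tilde u),\tilde u,\tilde s)\big].\tag{1}
$$

The policy never observes $\tilde s$.

**Assumption 1.** The set $\mathcal X$ is nonempty, compact and convex. Each $f_s(x)=f(x,\hat u^s,s)$ is continuous and convex on $\mathcal X$ with values in $[0,B]$, and $|f(x,u,s)-f_s(x)|\le L\|u-\hat u^s\|$ for all $x,u,s$.

The usual Wasserstein problem is the case where $f$ does not depend on $s$. When $L=0$, the adversary perturbs what the decision maker sees but not the cost, as in Sturt (2023). Constraints that involve $u$ are covered only as Lipschitz penalties, such as backlogging costs.

The quantity $L\theta$ bounds the direct effect of a perturbation on the cost. It does not bound the effect on information. Take the two samples $\pm(\delta,1)$, a decision $x_1\in[-1,1]$ made after observing $u_1$, and the cost $(1-x_1u_2)/2$. Then $V(0)=0$. But $V(\delta)\ge1/2$ however small $\delta$ is, since the adversary can erase the first coordinate. This second effect is the one that a scenario tree has to capture.

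## 3. Non-Anticipative Clustering

We identify a finite set of paths with the scenario tree formed by their prefixes. To measure its size we use *lengths*, that is, numbers $\ell(z)$ with $\sum_z e^{-\ell(z)}\le1$. At most $e^\ell$ paths can have length at most $\ell$.

**Theorem 1.** *Let $\mathcal U$ be bounded, $\varepsilon\in(0,1]$ and $\rho>0$. There is a random non-anticipative map $\Phi:\mathcal U\to\mathcal U$ with finite range, together with lengths on that range, such that for every $u\in\mathcal U$ and $s\in[S]$,*

$$
\mathbb E\big[\|\Phi(u)-u\|^2+\|\Phi(u)-\hat u^s\|^2\big]\le(1+\varepsilon)\|u-\hat u^s\|^2+\rho,\tag{2}
$$

$$
\mathbb E\big[\ell(\Phi(u))\big]\le C\varepsilon^{-2}\Big(1+\frac{\|u-\hat u^s\|^2}{\rho}\Big)\ln S.\tag{3}
$$

The projection onto the convex hull of the samples satisfies (2) with $\varepsilon=\rho=0$, but it looks ahead and takes a continuum of values. Neither (2) nor (3) depends on $n$ or on the size of $\mathcal U$. All theorems are proved in Appendix A.

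### The Procedure

Let $\Delta>0$ bound the side lengths of $\mathcal U$, and set

$$
\gamma=\frac{\varepsilon}{36},\qquad \eta=\frac{4\ln S}{\rho},\qquad M=\Big\lceil\frac{4\eta\Delta^2}{\gamma}\Big\rceil,\qquad\kappa=\frac{\eta}{M}.
$$

Start with weights $w_s=1$, $s\in[S]$. For each coordinate $i=1,\dots,n$ in turn, perform $M$ rounds of the following steps.

1. Compute the $w$-weighted mean $m$ and standard deviation $\sigma$ of the numbers $\hat u_i^s$, and put $y_s=\hat u^s_i-m$. If $\sigma=0$, end the round. Otherwise define
$$
\tau(b)=1+\frac{|b|}{\sigma},\qquad \nu(b)=\frac{\kappa(\sigma+|b|)}{\gamma(1+\ln\tau(b))}.
$$
2. Draw $b$ uniformly from $[-\Delta,\Delta]$. With probability $2\Delta\nu(b)$, ask whether $m+b$ lies strictly between $m$ and $u_i$.
3. If the question is asked and the answer is yes, multiply each $w_s$ by $e^{\xi_s(b)}$, where
$$
\xi_s(b)=\frac{\kappa}{\nu(b)}\min\Big\{\operatorname{sgn}(b)\,y_s,\ \frac{\sigma+|b|}{\gamma}\Big\}.
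$$
4. In every case, multiply each $w_s$ by $e^{-8\kappa\gamma y_s^2}$.

The output $\Phi_i(u)$ is the average of the $M$ means. Step 2 is well defined because $2\Delta\nu(b)\le4\kappa\Delta^2/\gamma\le1$.

The logarithm in $\nu$ serves two purposes. A yes far out in the tail takes about $\ln\tau(b)$ bits to record, so such questions must be asked that much less often. The update must then be that much larger to compensate. This multiplies a weight by at most $e\tau(b)$, which the variance of the samples is just able to control.

### K-means Clustering

**Theorem 2.** *Let $\tilde u$ be a bounded random vector in $\mathbb R^n$, let $c^1,\dots,c^K$ be any $K\ge2$ centers, and let $D=\mathbb E[\min_k\|\tilde u-c^k\|^2]$. For every $\varepsilon\in(0,1]$ there is a deterministic non-anticipative map $\Phi$ such that*

$$
\mathbb E\|\Phi(\tilde u)-\tilde u\|^2\le(1+\varepsilon)D
$$

*and $\Phi(\tilde u)$ has entropy at most $C\varepsilon^{-4}\ln K$. For every $\delta\in(0,1)$, a tree with at most $K^{C\varepsilon^{-4}/\delta}$ leaves contains $\Phi(\tilde u)$ with probability at least $1-\delta$.*

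The exceptional probability cannot be dropped.

**Proposition 1.** *For all $n$ and $A\ge1$ there is an instance with $K=2$ in which every non-anticipative map with distortion at most $AD$ takes at least $2^n$ values.*

*Proof.* Let $\Lambda\ge2$ and take the centers $\pm(\Lambda,\dots,\Lambda^n)$. Draw $j\in[n]$ with probability proportional to $\Lambda^{-2(j-1)}$. Let $\tilde u_i=\pm\Lambda^i$, with independent uniform signs up to coordinate $j$ and the $j$th sign repeated afterwards. Then $D\le8n$. If some $\Phi_i$ misses the sign of $u_i$ on some sign pattern of length $i$, the distortion is at least $2^{-n-1}\Lambda^2$. For large $\Lambda$ this exceeds $8nA$, so $\Phi$ must reproduce all $2^n$ patterns. □

## 4. Event-Wise Approximation on a Universal Tree

We now collect polynomially many realizations of the procedure into one tree that serves all inputs near the data.

**Theorem 3.** *Let $\theta>0$ and $\varepsilon\in(0,1]$. There are a set $\mathcal Z\subseteq\mathcal U$ containing the samples, with $|\mathcal Z|\le n^2S^{C\varepsilon^{-10}}$, and non-anticipative maps $\Phi^1,\dots,\Phi^N:\mathcal U\to\mathcal Z$ with the following property. For every $u\in\mathcal U$ and $s\in[S]$ with $\|u-\hat u^s\|\le\theta/\varepsilon$, all but at most $\varepsilon N$ indices $k$ satisfy*

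$$
\|\Phi^k(u)-\hat u^s\|\le(1+\varepsilon)\|u-\hat u^s\|+\varepsilon\theta.\tag{4}
$$

*A randomized algorithm finds such a set and maps with probability at least $0.9$ in $n^CS^{C\varepsilon^{-10}}$ operations. The maps can be evaluated online within the same bound.*

Put $\theta'=(1+2\varepsilon)\theta$, and let $\mathcal Q$ be the polytope of distributions in $\mathcal F(\theta')$ that are supported on $\mathcal Z\times[S]$. Consider

$$
\begin{aligned}
\hat V=\min\ &\max_{q\in\mathcal Q}\sum_{z\in\mathcal Z}\sum_{s\in[S]}q_{zs}f_s(x(z))\\
\text{s.t. }&x(z)\in\mathcal X&&\forall z\in\mathcal Z\\
&x_t(z)=x_t(z')&&\text{whenever $z,z'\in\mathcal Z$ agree in their first $t$ blocks.}
\end{aligned}\tag{5}
$$

This is an RSO model with scenarios $(z,s)$, uncertain probabilities and event-wise static adaptation. For finite $p$, linear programming duality replaces its objective by $\lambda\theta'^{\,p}+\frac1S\sum_s\alpha_s$, with $\lambda\ge0$ and the constraints

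$$
f_s(x(z))\le\alpha_s+\lambda\|z-\hat u^s\|^p\qquad\forall z\in\mathcal Z,\ s\in[S].
$$

It is a linear program when $\mathcal X$ and the $f_s$ are polyhedral. From an optimal solution $x^\star$ we define

$$
\hat\pi(u)=\frac1N\sum_{k\in[N]}x^\star(\Phi^k(u)).\tag{6}
$$

**Theorem 4.** *Under Assumption 1, $\hat\pi$ is a policy and $J_\theta(\hat\pi)\le\hat V+L\theta+2\varepsilon B$.*

*(i) If $p<\infty$, then $\hat V\le V(\theta)+L\theta+2p\varepsilon B$, and hence*

$$
J_\theta(\hat\pi)\le V(\theta)+2L\theta+2(p+1)\varepsilon B.
$$

*(ii) If $p=\infty$, then $J_\theta(\hat\pi)\le V(\theta')+2L\theta'+2\varepsilon B$.*

For polyhedral data and fixed finite $p$, this is an additive polynomial-time approximation scheme whenever $L\theta\le\varepsilon B$. In particular it is one for every radius when $L=0$. The number of stages and all dimensions are part of the input.

## 5. Applications and Limits

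### Out-of-Sample Performance

Let $f$ not depend on $s$, let $p<\infty$, and suppose that the true distribution $\mathbb P^\star$ lies in the Wasserstein ball. Let $\pi$ be any policy whose realized cost $f(\pi(u),u)$ is $L'$-Lipschitz in $u$. Every distribution in the ball is within $2\theta$ of $\mathbb P^\star$, so Theorem 4 gives

$$
\mathbb E_{\mathbb P^\star}[f(\hat\pi(\tilde u),\tilde u)]\le\mathbb E_{\mathbb P^\star}[f(\pi(\tilde u),\tilde u)]+2(L+L')\theta+2(p+1)\varepsilon B.
$$

One policy thus competes with all such $\pi$, without knowledge of $L'$. Our results are computational and do not reduce the radius needed to cover $\mathbb P^\star$.

### Costs Affine in the Uncertainty

Suppose that

$$
f(x,u)=c(x)+g(x)^\top u,\tag{7}
$$

where $g$ is affine, $\|g(x)\|\le L$ on $\mathcal X$ for some $L>0$, and the block $g_{(t)}$ depends only on $x_0,\dots,x_{t-1}$. Multi-period trading with position limits and convex transaction costs has this form, with $u$ the price increments. Consider the convex program

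$$
\begin{aligned}
\min\ &\lambda\theta^2+\frac1S\sum_{s\in[S]}\alpha_s\\
\text{s.t. }&f_s(x(z))+\frac{\|g(x(z))\|^2}{4\lambda}\le\alpha_s+\lambda\|z-\hat u^s\|^2\qquad\forall z\in\mathcal Z,\ s\in[S]\\
&\lambda\ge\sqrt\varepsilon L/\theta,\qquad x(\cdot)\text{ feasible in (5).}
\end{aligned}\tag{8}
$$

**Theorem 5.** *Let $p=2$ and $\mathcal U=\mathbb R^n$, and suppose that (7) and Assumption 1 hold. An optimal solution of (8) yields an explicit policy $\pi$ with*

$$
J_\theta(\pi)\le V(\theta)+18\sqrt\varepsilon\,(B+L\theta).
$$

### Hardness of Approximation

**Theorem 6.** *Consider instances of (1) that satisfy Assumption 1.*

*(i) Under the exponential time hypothesis, no algorithm approximates $V(\theta)$ within $\varepsilon$ in time $h(\varepsilon)\cdot(\text{input size})^{o(\varepsilon^{-1/2})}$ for a computable function $h$. This holds for $p=2$, $B=1$, $L=0$ and linear costs on a simplex. It also holds for the class of Theorem 5 with $B=1$ and $L\theta\le1$.*

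*(ii) There is a constant $c_0>0$ such that, for every $p$, approximating $V(\theta)$ within $c_0L\theta$ is NP-hard, even when $B=0$.*

The same reductions apply to randomized algorithms under the randomized versions of these hypotheses.

## 6. Conclusion

For convex Lipschitz problems with deterministic constraints, a Euclidean Wasserstein ball on a box can be replaced, up to the errors in Theorem 4, by uncertain probabilities on one scenario tree of polynomial size. Event-wise adaptation on that tree competes with all non-anticipative policies, however many stages there are. Our exponents are far too large for the tree to be used as specified, and we have not tried to optimize them. For Theorem 4 with $p=2$, the best possible exponent lies between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-10}$. We have not treated other norms or hard constraints that depend on the uncertainty.

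## A. Proofs

**Proof of Theorem 1.** Draw in advance the two uniform random numbers used in step 2 of each round. Given these draws, the procedure is a finite binary decision tree, and its output is determined by the sequence of answers, which we call the *transcript*. The output lies in $\mathcal U$, and its $i$th coordinate uses only answers about $u_1,\dots,u_i$. So $\Phi$ is non-anticipative and has finite range.

Fix $u$ and $s$. Consider one round at coordinate $i$, conditionally on all earlier rounds. Put $h=u_i-m$ and $W=\sum_r w_r$. Let primes denote values after the round, and let $\langle\cdot\rangle$ denote the average over samples with weights $w_r/W$. If $\sigma=0$, then all $y_r$ vanish, nothing changes, and inequalities (10)–(12) below are trivial. So let $\sigma>0$.

A question is asked at $b$ with density $\nu(b)$, and the answer is yes exactly when $b$ lies strictly between $0$ and $h$. Since $|h|\le\Delta$ and $\nu\le1/(2\Delta)$, a yes has probability at most $1/2$. We will use

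$$
\int_0^{|h|}(\sigma+b)\,db\le h^2+\frac{\sigma^2}{2}.\tag{9}
$$

*Step 1: one weight.* The density $\nu$ cancels in the expectation of the update, so

$$
\mathbb E\Big[\ln\frac{w_s'}{w_s}\Big]=\kappa\int_0^{|h|}\min\Big\{\operatorname{sgn}(h)y_s,\frac{\sigma+b}{\gamma}\Big\}db-8\kappa\gamma y_s^2 .
$$

The integrand is at least $\operatorname{sgn}(h)y_s-(|y_s|-b/\gamma)^+$, and $\int_0^\infty(|y_s|-b/\gamma)^+db=\gamma y_s^2/2$. Hence

$$
\mathbb E\Big[\ln\frac{w_s'}{w_s}\Big]\ge\kappa\,(hy_s-9\gamma y_s^2).\tag{10}
$$

*Step 2: the total weight.* Fix $b$. Since $\langle y\rangle=0$ and the truncation level is positive,

$$
\langle\xi\rangle\le0,\qquad\langle\xi^2\rangle\le\frac{\kappa^2\sigma^2}{\nu^2},\qquad \xi_r\le1+\ln\tau\quad\forall r .
$$

Taylor's formula gives $e^{\xi_r}\le1+\xi_r+\frac{e\tau}2\xi_r^2$. Using $\sigma\tau=\sigma+|b|$ and $1+\ln\tau\le\tau$, we get

$$
\nu\,(\langle e^\xi\rangle-1)\le\frac{e\tau\kappa^2\sigma^2}{2\nu}=\frac e2\,\kappa\gamma\sigma(1+\ln\tau)\le2\kappa\gamma(\sigma+|b|).
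$$

Step 4 of the procedure only lowers weights. By (9), the yes outcomes therefore contribute at most $\kappa\gamma(2h^2+\sigma^2)$ to $\mathbb E[W'/W-1]$.

With probability at least $1/2$ there is no yes. In that case $W'/W=\langle e^{-8\kappa\gamma y^2}\rangle\le1-4\kappa\gamma\sigma^2$, because $8\kappa\gamma y_r^2\le2\gamma^2\le1$. As $\ln a\le a-1$,

$$
\mathbb E\Big[\ln\frac{W'}{W}\Big]\le\kappa\gamma\,(2h^2-\sigma^2).\tag{11}
$$

*Step 3: distortion.* Let $H$, $Y$ and $G$ be the expected sums of $h^2/M$, $y_s^2/M$ and $\sigma^2/M$ over all rounds, and let $D=\|u-\hat u^s\|^2$. Since $h-y_s=u_i-\hat u^s_i$, the expected sum of $hy_s/M$ is $(H+Y-D)/2$. Initially $w_s=1$ and $W=S$, and at the end $w_s\le W$. Summing (10) and (11) gives

$$
\eta\Big(\frac{H+Y-D}{2}-9\gamma Y\Big)\le\ln S+\eta\gamma(2H-G),
$$

and therefore

$$
(1-18\gamma)(H+Y)+2\gamma G\le D+\rho/2 .
$$

Here $1-18\gamma=1-\varepsilon/2\ge1/(1+\varepsilon)$. Thus

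$$
H+Y\le(1+\varepsilon)(D+\rho/2),\qquad G\le\frac{D+\rho/2}{2\gamma}.
$$

By convexity of the square, the left side of (2) is at most $H+Y$. This proves (2).

*Step 4: length.* Give the answers yes and no the masses $\frac12\tau(b)^{-3}$ and $1-\frac12\tau(b)^{-3}$. The mass of a transcript is the product of the masses of its answers, and its length is minus the logarithm of its mass. For fixed draws the masses of all transcripts sum to one. So if $\ell(z)$ is the least length of a transcript with output $z$, then $\sum_ze^{-\ell(z)}\le1$.

A yes adds at most $3(1+\ln\tau)$ to the length, and a no adds at most $\tau^{-3}$. By (9) and $\nu\le\kappa\sigma\tau/\gamma$, the expected addition in one round is at most

$$
\frac{3\kappa}{\gamma}\int_0^{|h|}(\sigma+b)\,db+\frac{\kappa\sigma}{\gamma}\int_{\mathbb R}\tau(b)^{-2}db\le\frac\kappa\gamma\Big(3h^2+\frac72\sigma^2\Big).\tag{12}
$$

The expected length of the transcript is thus at most

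$$
\frac\eta\gamma\Big(3H+\frac72G\Big)\le\frac\eta\gamma\Big(6+\frac7{4\gamma}\Big)\Big(D+\frac\rho2\Big)\le\frac{8\ln S}{\gamma^2}\Big(\frac D\rho+\frac12\Big).
$$

This proves (3), for the transcript itself as well as for $\ell(\Phi(u))$. □

**Proof of Theorem 2.** If $D=0$, round each coordinate to the nearest corresponding coordinate of a center. Then $\Phi(\tilde u)=\tilde u$ almost surely, and the claims are immediate.

Otherwise apply Theorem 1 to the centers, in a bounded box containing them and $\tilde u$, with accuracy $\varepsilon/3$ and $\rho=\varepsilon D/3$. For each $u$ use the nearest center. Averaged over $\tilde u$ and $\Phi$, the distortion is at most $(1+2\varepsilon/3)D$ and the length is at most $\ell_0=C\varepsilon^{-3}\ln K$. Some realization of $\Phi$ therefore satisfies

$$
\frac{\mathbb E\|\Phi(\tilde u)-\tilde u\|^2}{D}+\frac{\varepsilon}{3}\cdot\frac{\mathbb E[\ell(\Phi(\tilde u))]}{\ell_0}\le1+\varepsilon .
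$$

It has the claimed distortion, and its expected length is at most $6\ell_0/\varepsilon$. By Gibbs' inequality the entropy is at most the expected length. By Markov's inequality the paths of length at most $6\ell_0/(\varepsilon\delta)$ carry probability at least $1-\delta$. □

**Proof of Theorem 3.** Scale so that $\theta=1$, and write $d=\|u-\hat u^s\|$. We prove the claim with $(1+3\varepsilon)d+6\varepsilon$ on the right of (4). Replacing $\varepsilon$ by $\varepsilon/6$ then gives the theorem.

*Step 1: reduction to a finite grid.* Let $R=11/\varepsilon$. For $a\in\mathbb R$, let $\chi_i(a)$ be the Lebesgue measure of

$$
(-\infty,a]\cap\bigcup_{s\in[S]}[\hat u_i^s-R,\ \hat u_i^s+R].
$$

The function $\chi_i$ is nondecreasing and 1-Lipschitz, and it has slope one on each of these intervals. Let $\chi$ act coordinatewise and put $\hat v^s=\chi(\hat u^s)$. Let $\mathcal U'$ be the smallest box containing all $\hat v^s$. Its sides are at most $\Delta=2RS$.

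For $z\in\mathcal U'$, let $\psi_i(z_i)$ be the smallest preimage of $z_i$ under $\chi_i$ in $[\min_s\hat u_i^s,\max_s\hat u^s_i]$. Then $\psi(z)\in\mathcal U$, and

$$
\psi(z)-\hat u^s=z-\hat v^s\qquad\text{whenever }\|z-\hat v^s\|<R.\tag{13}
$$

Given $u$, project $\chi(u)$ onto $\mathcal U'$ and round down to the grid of mesh $\varepsilon/\sqrt n$ anchored at the lower corner of $\mathcal U'$. The result $v(u)$ is computed coordinatewise and satisfies $\|v(u)-\hat v^s\|\le d+\varepsilon$. The grid has at most $(1+22S\sqrt n/\varepsilon^2)^n$ points.

*Step 2: one random map.* Run $r=\lceil4\varepsilon^{-3}\rceil$ independent copies of the procedure on $\mathcal U'$, with samples $\hat v^s$ and $\rho=\varepsilon^2$, and average their outputs. Fix a grid point $v$ and an index $s$ with $d'=\|v-\hat v^s\|\le2/\varepsilon$, and put $\mu=(1+\varepsilon)d'+\varepsilon$.

By (2), the distance from one output to $\hat v^s$ has second moment at most $\mu^2$. By the triangle and Chebyshev inequalities, the average is farther than $(1+\varepsilon)\mu$ from $\hat v^s$ with probability at most $1/(r\varepsilon^2)\le\varepsilon/4$. The $r$ transcripts have expected total length $O(\varepsilon^{-9}\ln S)$. For a suitable $\ell^\star=C\varepsilon^{-10}\ln S$, the total exceeds $\ell^\star$ with probability at most $\varepsilon/4$.

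Let $\mathcal Z'$ consist of all $\hat v^s$ and the averaged outputs of all $r$-tuples of transcripts with total length at most $\ell^\star$. Then $|\mathcal Z'|\le S+e^{\ell^\star}$. Define $\Psi(v)$ by copying the averaged output, coordinate by coordinate, as long as the resulting prefix extends to a member of $\mathcal Z'$. From the first coordinate where this fails, follow the lexicographically first member of $\mathcal Z'$ that extends the coordinates already written. The map $\Psi$ is non-anticipative and takes values in $\mathcal Z'$. With probability at least $1-\varepsilon/2$ it satisfies

$$
\|\Psi(v)-\hat v^s\|\le(1+\varepsilon)\mu.\tag{14}
$$

*Step 3: all inputs at once.* Draw $N$ independent pairs $(\mathcal Z'_k,\Psi^k)$. For fixed $(v,s)$, Hoeffding's inequality shows that (14) fails for more than $\varepsilon N$ of them with probability at most $e^{-N\varepsilon^2/2}$. Take $N=\lceil C\varepsilon^{-2}n\ln(nS/\varepsilon)\rceil$. By a union bound, with probability at least $0.9$ this happens for no pair $(v,s)$ with $d'\le2/\varepsilon$.

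Put $\mathcal Z=\bigcup_k\psi(\mathcal Z_k')$ and $\Phi^k(u)=\psi(\Psi^k(v(u)))$. The set $\mathcal Z$ has the claimed size and contains the samples by (13). If $d\le1/\varepsilon$, then $d'\le d+\varepsilon\le2/\varepsilon$ and

$$
(1+\varepsilon)\mu\le(1+3\varepsilon)d+6\varepsilon\le10/\varepsilon<R .
$$

So (13) turns (14) into the required bound.

*Step 4: running time.* The $r$ copies together have $rnM$ rounds, and $M$ is polynomial in $S$ and $1/\varepsilon$. After any fixed number of rounds the masses of the partial transcripts sum to one, so at most $e^{\ell^\star}$ of them have length at most $\ell^\star$. Lengths never decrease. We can therefore enumerate $\mathcal Z'_k$ round by round, discarding longer transcripts, within the stated bound. Evaluating $\Phi^k$ takes one run of the copies and a search of $\mathcal Z_k'$ at each coordinate. □

**Proof of Theorem 4.** The decision $x_t^\star(\Phi^k(u))$ depends only on the first $t$ blocks of $\Phi^k(u)$, hence only on the first $t$ blocks of $u$. Since $\mathcal X$ is convex, $\hat\pi$ is a policy.

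Let $(\tilde u,\tilde s)$ have a distribution in $\mathcal F(\theta)$, and let $\tilde k$ be independent and uniform on $[N]$. Set $\tilde z=\Phi^{\tilde k}(\tilde u)$ if (4) holds for $(\tilde u,\tilde s,\tilde k)$, and $\tilde z=\hat u^{\tilde s}$ otherwise. By Markov's inequality, $\|\tilde u-\hat u^{\tilde s}\|>\theta/\varepsilon$ has probability at most $\varepsilon$. By Theorem 3, the second case thus has probability at most $2\varepsilon$.

In both cases $\|\tilde z-\hat u^{\tilde s}\|\le(1+\varepsilon)\|\tilde u-\hat u^{\tilde s}\|+\varepsilon\theta$. By Minkowski's inequality, the distribution of $(\tilde z,\tilde s)$ lies in $\mathcal Q$. Convexity gives

$$
\mathbb E[f_{\tilde s}(\hat\pi(\tilde u))]\le\mathbb E\big[f_{\tilde s}(x^\star(\Phi^{\tilde k}(\tilde u)))\big]\le\mathbb E[f_{\tilde s}(x^\star(\tilde z))]+2\varepsilon B\le\hat V+2\varepsilon B .
$$

Passing from $f_{\tilde s}$ to $f$ adds at most $L\theta$, which proves the first claim.

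Now let $\pi$ be any policy. Its restriction to $\mathcal Z$ is feasible in (5), so some $q\in\mathcal Q$ has $\mathbb E_q[f_{\tilde s}(\pi(\tilde z))]\ge\hat V$. Since $q\in\mathcal F(\theta')$, we get $J_{\theta'}(\pi)\ge\hat V-L\theta'$. This proves (ii).

For finite $p$, put $\omega=(1+2\varepsilon)^{-p}\ge1-2p\varepsilon$. Mix $q$ with weight $\omega$ and the distribution of $(\hat u^{\tilde s},\tilde s)$ with weight $1-\omega$. The mixture lies in $\mathcal F(\theta)$. As $f_s\ge0$ and $\hat V\le B$,

$$
J_\theta(\pi)\ge\omega\hat V-L\theta\ge\hat V-2p\varepsilon B-L\theta .
$$

Taking the infimum over $\pi$ proves (i). □

**Proof of Theorem 5.** For $\lambda>0$, completing the square gives

$$
f(x,u)-\lambda\|u-\hat u^s\|^2=f_s(x)+\frac{\|g(x)\|^2}{4\lambda}-\lambda\Big\|u-\frac{g(x)}{2\lambda}-\hat u^s\Big\|^2.\tag{15}
$$

Let $\bar V$ be the optimal value of (8).

*Step 1: $\bar V\le V(\theta)+\sqrt\varepsilon L\theta$.* Fix a policy $\pi$. The function $a\mapsto J_{\sqrt a}(\pi)$ is finite, nondecreasing and, by mixing distributions, concave on $[0,\infty)$. Let $\lambda\ge0$ be a supergradient at $\theta^2$. For any points $u^1,\dots,u^S$, the supergradient inequality at $a=\frac1S\sum_s\|u^s-\hat u^s\|^2$ gives

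$$
\frac1S\sum_sf(\pi(u^s),u^s)\le J_\theta(\pi)+\lambda(a-\theta^2).
$$

The numbers $\alpha_s=\sup_u\{f(\pi(u),u)-\lambda\|u-\hat u^s\|^2\}$ therefore satisfy $\lambda\theta^2+\frac1S\sum_s\alpha_s\le J_\theta(\pi)$.

Put $\lambda'=\lambda+\sqrt\varepsilon L/\theta$. For $z\in\mathcal Z$, define $u$ by

$$
u_{(t)}=z_{(t)}+\frac{g_{(t)}(\pi(u))}{2\lambda'},\qquad t=1,\dots,T.
$$

This is a valid recursion, because $g_{(t)}(\pi(u))$ involves only earlier blocks of $u$. Then $x(z)=\pi(u)$ is feasible in (5). By (15) and $\lambda'\ge\lambda$, the triple $(x,\lambda',\alpha)$ is feasible in (8). Its objective is at most $J_\theta(\pi)+\sqrt\varepsilon L\theta$.

*Step 2: the policy.* Let $(x^\star,\lambda,\alpha)$ now be optimal in (8). The constraints with $z=\hat u^s$ give $\alpha_s\ge0$, so $\lambda\theta^2\le\bar V\le B+2L\theta$. The functions $F_s=f_s+\|g\|^2/(4\lambda)$ are convex with values in $[0,B']$, where $B'=B+L\theta/(4\sqrt\varepsilon)$.

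Define $\hat\pi$ by (6). Take $v\in\mathbb R^n$ and put $d=\|v-\hat u^s\|$. If $d\le\theta/\varepsilon$, then Theorem 3 and the Cauchy–Schwarz inequality give

$$
F_s(\hat\pi(v))\le\alpha_s+\lambda\big((1+\varepsilon)d+\varepsilon\theta\big)^2+\varepsilon B'\le\alpha_s+(1+5\varepsilon)\lambda d^2+3\varepsilon\lambda\theta^2+\varepsilon B'.
$$

If $d>\theta/\varepsilon$, then $F_s(\hat\pi(v))\le B'\le\varepsilon^2B'd^2/\theta^2$. With $\lambda_1=(1+5\varepsilon)\lambda+\varepsilon^2B'/\theta^2$, both cases give

$$
F_s(\hat\pi(v))-\lambda_1\|v-\hat u^s\|^2\le\alpha_s+3\varepsilon\lambda\theta^2+\varepsilon B'.\tag{16}
$$

Given $u$, define $v$ recursively by $v_{(t)}=u_{(t)}-g_{(t)}(\hat\pi(v))/(2\lambda_1)$, and set $\pi(u)=\hat\pi(v)$. This is a policy. By (15) and $\lambda_1\ge\lambda$, the right side of (16) also bounds $f(\pi(u),u)-\lambda_1\|u-\hat u^s\|^2$. Taking expectations,

$$
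J_\theta(\pi)\le\bar V+8\varepsilon\lambda\theta^2+2\varepsilon B'\le V(\theta)+18\sqrt\varepsilon\,(B+L\theta).\qquad\square
$$

**Proof of Theorem 6.** *(i)* Under the exponential time hypothesis, $k$-Clique has no algorithm with running time $h(k)\cdot(\text{input size})^{o(k)}$ for computable $h$ (Chen et al. 2006). We reduce it to approximating $V(\theta)$ within $\varepsilon=1/(7k^2)$, for $k\ge5$. The idea of encoding cliques in posterior distributions comes from the literature on signaling (Dughmi 2014).

We first pass to a Cayley graph, in the manner of Godsil and Rooney (2017). Given a graph on $n_0$ vertices, greedily choose labels $b_v\in\mathbb F_2^r$, with $2^r=O(n_0^5)$, such that any six or fewer are linearly independent. Join two points of $\mathbb F_2^r$ when their sum is $b_v+b_{v'}$ for an edge $vv'$. The labels of a $k$-clique form a $k$-clique in the new graph.

Conversely, translate a $k$-clique of the new graph so that it contains $0$. Its other points correspond to $k-1$ edges. By independence, the symmetric difference of any two of these edges is an edge. They thus intersect pairwise, and since there are at least four, they form a star. The leaves of the star are pairwise adjacent, so the original graph has a $k$-clique.

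Let $[S]$ be the vertex set of the new graph. Take $\mathcal U=\mathbb R^S$, $T=1$, $\theta^2=1-1/k$, and let $\hat u^s$ be the $s$th unit vector. After observing $u$, the decision maker chooses a mixture $x$ of the following actions:

- a null action with cost $1-1/k$;
- for each independent set $I$ of size one or two, an action with cost $0$ if $s\in I$ and $1$ otherwise.

Let $f_s(x)$ be the resulting linear cost. For a distribution $\mu$ on $[S]$,

$$
\min_x\sum_s\mu_sf_s(x)=1-\frac1k-\beta(\mu),\qquad\beta(\mu)=\Big(\max_I\mu(I)-\frac1k\Big)^+ .
$$

Suppose that a $k$-clique exists. Take a uniformly random translate of it, let $\tilde s$ be uniform on the translate, and let $\tilde u$ be the average of its unit vectors. This distribution lies in $\mathcal F(\theta)$. The conditional distribution of $\tilde s$ given $\tilde u$ has $\beta=0$, so $V(\theta)\ge1-1/k$.

Suppose that no $k$-clique exists. Fix $\mu$ and put $a=1/k+\beta(\mu)$. Every $\mu_s$ is at most $a$, and the set $A=\{s:\mu_s>a/2\}$ is a clique. Hence $\mu(A)\le\min\{1,(k-1)a\}$, and

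$$
\|\mu\|^2\le\frac a2\big(1+\mu(A)\big)\le\frac1{2k}\Big(2-\frac1k+k\beta(\mu)\Big)+\beta(\mu)=\frac1k-\frac1{2k^2}+\frac32\beta(\mu).
$$

For every $u$ we have $\sum_s\mu_s\|u-\hat u^s\|^2\ge1-\|\mu\|^2$. It follows that

$$
\min_x\sum_s\mu_s\Big[f_s(x)-\frac23\big(\|u-\hat u^s\|^2-\theta^2\big)\Big]\le1-\frac1k-\frac1{3k^2}\qquad\forall\mu .
$$

By the minimax theorem, for each $u$ some $x$ makes the bracket at most the right side for all $s$ simultaneously. Choosing the such $x$ of least norm defines a Borel policy. Taking expectations gives $V(\theta)\le1-1/k-1/(3k^2)$. The two cases differ by more than $2\varepsilon$.

For the class of Theorem 5, append a second block to each sample, equal to $\Lambda$ times its first, with $\Lambda=100k^2S$. No decision follows this block, so the value with costs $f_s$ is unchanged. Now use the cost $f(x,u)=\Lambda^{-1}\sum_sf_s(x)u_{(2),s}$. It has the form (7) with $L=\sqrt S/\Lambda$, and it equals $f_s$ at sample $s$. The value moves by at most $L\theta\le1/(100k^2)$, so the two cases still differ by more than $2\varepsilon$.

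*(ii)* Let $A$ be the signed edge-vertex incidence matrix of a graph with $m$ edges and maximum cut $m^\star\ge m/2$. Take $\mathcal U=\mathbb R^m$, all samples equal to zero, and $f(x,u)=\|A^\top u\|_1$. Then

$$
\max_{\|u\|\le1}\|A^\top u\|_1=\max_{y\text{ a sign vector}}\|Ay\|=2\sqrt{m^\star}.
$$

So Assumption 1 holds with $B=0$ and $L=2\sqrt m$. For every $p$, positive homogeneity gives $V(\theta)=2\theta\sqrt{m^\star}\ge L\theta/\sqrt2$. For small $c_0$, an approximation within $c_0L\theta$ would approximate $m^\star$ within a constant factor below $17/16$, which is NP-hard (Håstad 2001). □
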